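# Identifiable Additive Noise Models with Feedback and Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise models can reveal causal structure from a single observational distribution, but the standard guarantees exclude feedback and hidden confounding. We prove identifiability when both are present. For any number of variables, every well-posed model with Lipschitz mechanisms of sublinear growth is determined by its observational distribution. The errors may be dependent and non-Gaussian. Their unknown joint density need only have tails lighter than exponential and a score that varies slowly at infinity, and neither condition can be dropped. No interventions, instruments, faithfulness or genericity are used. For mechanisms of linear growth we prove a partial result, with a necessary and sufficient condition under Gaussian-type errors. We then extend the analysis to latent variables observed through an unknown linear map. Finally, we give a consistent estimator and show that the minimax rate for additive mechanisms is $(\log n)^{-1/4}$.

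## 1 Introduction

Causal discovery asks what a distribution reveals about the structural equations that generated it. Conditional independences determine only an equivalence class of graphs. Additive noise models (ANMs) do better, since nonlinear mechanisms typically determine the graph itself (Hoyer et al., 2008; Peters et al., 2014). This guarantee assumes an acyclic graph and independent errors. Prices and quantities in a market, or genes in a regulatory loop, can violate both assumptions at once.

The two assumptions have been relaxed separately. Mooij et al. (2011) allow feedback and prove generic identifiability for two variables with independent Gaussian errors. Li et al. (2024) allow correlated Gaussian errors and prove identifiability for acyclic models with sublinear mechanisms. When feedback and confounding occur together, existing nonlinear methods return an equivalence class or use interventions or exogenous variables (Forré and Mooij, 2018; Sethuraman and Fekri, 2025; Matzkin, 2008). Appendix B discusses further work.

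**Remaining Challenges.** Feedback and hidden variables are long-recognized gaps in the theory of ANMs (Mooij et al., 2016). To our knowledge, it is open whether observational data identify a nonparametric ANM that has both. The usual proofs do not apply. Under confounding, the correct residuals are dependent. Under feedback, there may be no sink to remove in an induction, and the map from variables to errors no longer preserves volume.

**Contributions.** *For identifiability*, we answer this question positively for sublinear mechanisms and a nonparametric class of light-tailed errors. The graph, the mechanisms and the joint error law are all determined (Theorem 3.1). We then study mechanisms of linear growth (Theorem 3.5) and linearly mixed latent variables (Corollaries 3.8 and 3.9). *For learning*, we make the argument quantitative and obtain upper and lower bounds that match for additive mechanisms (Theorem 4.1).

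## 2 Additive Noise Models with Feedback and Hidden Confounding

We observe an equilibrium $X\in\mathbb R^d$, $d\ge2$, of a system driven by an unobserved error vector $E$.

**Data Generation Process.** A model $(f,E)$ is given by

$$X_i=f_i(X_{-i})+E_i,\qquad i=1,\dots,d, \tag{1}$$

$$C^{-1}\exp(-V(u))\le q(u)\le C\exp(-V(u)). \tag{2}$$

- In Eq. (1), $f_i$ may depend on every coordinate except the $i$-th. The graph has an edge $j\to i$ when $f_i$ depends on $x_j$. Cycles are allowed, but self-loops are not. We write $T(x)=x-f(x)$, so that $E=T(X)$.
- In Eq. (2), $q$ is the joint density of $E$, $C$ is a constant, and $V\in C^1(\mathbb R^d)$ is called a *potential*. Hidden confounding appears as dependence among the coordinates of $E$.

Two models are *equivalent* if they generate the same law of $X$. Some restriction on $V$ is needed, since otherwise any $f$ could be paired with its own residual law.

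**Definition 2.1 (Regular errors).** Put $\lambda(u)=V(u)/|u|$. The potential $V$, and any error vector satisfying Eq. (2) with it, are *regular* if, as $|u|\to\infty$:

- **(R1)** $\lambda(u)\to\infty$;
- **(R2)** $\nabla V(u')-\nabla V(u)=o(\lambda(u))$ along all sequences with $u'-u=o(|u|)$.

Condition (R1) says that the tails are lighter than exponential. Condition (R2) says that, far from the origin, a small relative displacement changes the gradient little compared with the average slope. Lemma C.1 shows that regular errors include the following.

- Nondegenerate Gaussian vectors, and more generally densities proportional to $\exp(-W)$, where $W$ is $C^1$, positive off the origin and homogeneous of degree $\alpha>1$.
- Densities with a Lipschitz score and a Gaussian upper bound, which may be multimodal.
- Sums $N+H$, where $N$ is of the first kind and the independent confounder $H$ has any distribution with lighter tails, for example any bounded distribution.

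## 3 Identifiability Results

Section 3.1 treats sublinear mechanisms, Section 3.2 allows linear growth, and Section 3.3 considers latent variables.

### 3.1 Complete Identifiability Result

**Theorem 3.1.** *Let $(f,E)$ and $(\tilde f,\tilde E)$ be equivalent models. Assume that each satisfies:*

- *(i) $T$ is a bi-Lipschitz bijection of $\mathbb R^d$;*
- *(ii) $E$ is regular;*
- *(iii) $f(x)=o(|x|)$ as $|x|\to\infty$.*

*Then $\tilde f=f+c$ for a constant vector $c$, and $\tilde E$ has the law of $E-c$.*

The two models therefore have the same graph. They also agree on every intervention and counterfactual for which the modified equations have a unique solution.

**Proof sketch.** The log-Jacobians are bounded, so equivalence gives $V\circ T-\tilde V\circ\tilde T=O(1)$. This forces the increments of $\delta=f-\tilde f$ to be asymptotically orthogonal to $\nabla V$. Suppose $\delta$ is not constant, and difference it in as many distinct coordinates as possible without obtaining zero. Because there are no self-loops, the resulting vector field has a value $w\neq0$ that persists along a whole line in direction $w$. Then $V$ grows too slowly along that line, contradicting (R1). Appendix D gives the proof.

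Assumption (i) makes the equilibrium unique and Lipschitz in the errors. It holds for all acyclic Lipschitz models and for all contractions $f$, as used by Sethuraman et al. (2023). Assumption (iii) is the growth condition of Li et al. (2024). It includes saturating responses and networks whose last hidden layer has a bounded activation.

**Remark 3.2 (Causation and confounding separate in the tails).** *Far from the origin, dependence among the errors contributes a locally affine term to the log-density. Mechanisms contribute terms that retain their shape.*

The two-variable case makes this explicit.

**Example 3.3.** Let $d=2$, let $f$ be a smooth bounded contraction, and let $E$ be centered Gaussian with precision matrix $\Lambda$. The density $p$ of $X$ satisfies

$$\lim_{t\to\infty}\frac1t\log\frac{p(t,x_2)}{p(t,0)}=\Lambda_{11}\big(f_1(x_2)-f_1(0)\big)-\Lambda_{12}x_2 .$$

The bounded term is causal and the linear term is confounding. With three or more variables, the terms $\Lambda_{1j}f_j$ also depend on $x_2$ and can mask $f_1$. Repeated differencing resolves this difficulty.

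**Proposition 3.4 (The conditions are needed).** *Theorem 3.1 fails if any one of (R1), (R2), assumption (iii), or the absence of self-loops is dropped.*

The counterexamples are in Appendix E. At exponential tails the failure is total: one distribution is compatible with every graph.

### 3.2 Partial Identifiability Result

Without assumption (iii), a linear effect can be exchanged for error correlation. We now ask whether growth at infinity is the only ambiguity. Say that $f$ is *determined by its growth* if every equivalent model satisfying (i), (ii) and $\tilde f-f=o(|x|)$ has $\tilde f-f$ constant. Write $\mathbb R^J$ for the vectors supported on $J\subseteq[d]$.

**Theorem 3.5.** *Let $(f,E)$ satisfy (i) and (ii).*

*(a) The map $f$ is determined by its growth if, for every proper subset $J\subset[d]$ and every nonzero $w\in\mathbb R^J$,*

$$\limsup_{z\in\mathbb R^J,\ |z|\to\infty}\frac{|w\cdot\nabla V(T(z))|}{\lambda(T(z))}>0. \tag{3}$$

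*(b) Suppose $V(u)=\frac12u^\top\Lambda u$ with $\Lambda$ positive definite, and $f(x)-Bx$ is bounded for some matrix $B$. Then $f$ is determined by its growth if and only if all principal minors of $\Lambda(I-B)$ of orders $1,\dots,d-1$ are nonzero.*

**Proof sketch.** The argument for Theorem 3.1 produces a pair $(J,w)$ violating Eq. (3) whenever $f-\tilde f$ is not constant. In case (b), such a pair corresponds to a singular principal submatrix. Conversely, a left null vector of that submatrix gives a perturbation of $f$ that changes the error density by only a bounded factor. See Appendix F.

**Remark 3.6 (When the condition holds).** For each $\Lambda$, the condition in (b) holds for almost every $B$ with zero diagonal, because the minors are polynomials in $B$ that are positive at $B=0$. For Gaussian errors, Eq. (3) also holds whenever $f$ is a contraction in the norm $(u^\top\Lambda u)^{1/2}$, by taking $z=sw$. This includes contractive ReLU networks.

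**Example 3.7 (A linear edge can hide a loop).** Let $X_1=X_2/2+E_1$ and $X_2=E_2$, with Gaussian errors and $\Lambda_{11}=2$, $\Lambda_{12}=1/2$, $\Lambda_{22}=1/4$. The $(2,2)$ entry of $\Lambda(I-B)$ vanishes. Any sufficiently small smooth bump $f_2(x_1)$ then yields an equivalent model with regular errors. Even with the linear coefficient known, the existence of feedback is undetermined.

**Summary.** Under Eq. (3), the distribution determines the mechanisms once they are known up to sublinear terms. Assumption (iii) supplies that knowledge and also implies Eq. (3).

### 3.3 Extension to Latent Additive Noise Models

Suppose now that $X$ is latent and we observe $Y=AX$, where the unknown matrix $A$ has full column rank.

**Corollary 3.8.** *If two such models satisfy (i)–(iii) and generate the same law of $Y$, then $A=\tilde AK$ for an invertible matrix $K$, and $\tilde f(x)=Kf(K^{-1}x)+c$.*

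Sparsity can remove the remaining matrix, following the mechanism-sparsity principle of Lachapelle et al. (2022). Let $\mathcal S$ be the space of matrices whose $(i,j)$ entry vanishes unless $j\to i$. Write $\mathrm{pa}$ and $\mathrm{ch}$ for parents and children.

**Corollary 3.9.** *Suppose also that the Jacobians of $f$ span $\mathcal S$. The following are equivalent.*

- *(a) For every competing model in Corollary 3.8 with at most as many edges, $K$ is a scaled permutation.*
- *(b) No two distinct nodes $a,b$ satisfy both $\mathrm{pa}(b)\subseteq\mathrm{pa}(a)$ and $\mathrm{ch}(a)\subseteq\mathrm{ch}(b)$.*

**Proof sketch.** For Corollary 3.8, take differences along the coordinate directions of both models. For Corollary 3.9, condition (b) says that only diagonal matrices preserve $\mathcal S$ under commutators. See Appendix G.

For example, condition (b) holds when the graph is a directed cycle.

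## 4 Learning Additive Noise Models with Feedback and Hidden Confounding

Fix $M\ge(4\pi)^{d/2}$, $\rho\ge1$ and $1\le k\le d-1$. Let $\mathcal M_k$ consist of the models with the following properties.

- $f(0)=0$, $|f|\le M$, and $T$ is a bijection with $T$ and $T^{-1}$ both $M$-Lipschitz.
- Each $f_i$ is a sum of functions of at most $k$ coordinates.
- Eq. (2) holds with $C=M$, $\nabla V$ is $M$-Lipschitz, $|V(0)|+|\nabla V(0)|\le M$, and $V(u)\ge|u|^2/M-M$.

The case $k=1$ gives additive mechanisms, while $k=d-1$ allows all interactions. The loss is $\|\hat f-f\|_\rho=\sup_{|x|\le\rho}|\hat f(x)-f(x)|$.

Given $n$ independent observations, set $R=a\sqrt{\log n}$ for a small constant $a$. Take the cubes of a grid of side $1/R$ that meet $\{|x|\le R\}$. Choose any model in $\mathcal M_k$ whose probabilities on these cubes are within $n^{-1/3}$ of the empirical frequencies, and output its mechanism $\hat f$. If there is no such model, output zero.

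**Theorem 4.1.** *There are constants $c,C>0$, depending only on $d,M,\rho$, such that for all large $n$,*

$$c(\log n)^{-1/4}\le\inf_{\hat f}\sup_{\mathcal M_k}\mathbb E\|\hat f-f\|_\rho\le C(\log n)^{-1/(4k)}.$$

*The estimator above attains the upper bound. The lower bound already holds for acyclic models with strongly log-concave errors.*

**Proof sketch.** The sample determines the log-density up to a bounded error within radius $R$. Applying the differencing argument at $k$ separated scales gives error $O(R^{-1/(2k)})$. Conversely, a bounded mechanism oscillating at scale $\sqrt R$ can be absorbed into the errors throughout that region. See Appendix H.

The bounds match for additive mechanisms in every dimension, and in particular whenever $d=2$. Thresholding the coordinatewise variation of $\hat f$ at $(\log n)^{-1/(8k)}$ recovers the graph consistently, provided every edge is active within $\{|x|\le\rho\}$.

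## 5 Conclusion

Acyclicity and independence of the errors can be removed together from the theory of additive noise models. With sublinear mechanisms and regular errors, one observational distribution determines the whole structural model. The same argument describes the ambiguity left by linear growth, extends to linearly mixed latent variables, and gives the optimal estimation rate for additive mechanisms.

# Appendix

## A Limitations and Discussions

Hidden variables must act additively and have no observed causes, and the equilibrium must be unique. Regularity excludes heavy tails, compactly supported errors, coordinates with different tail exponents, and many Gaussian mixtures with unequal covariances. Identification relies on the tails, and Theorem 4.1 shows that worst-case estimation is necessarily slow. The optimal exponent for $k\ge2$ remains open. We make no claim that the estimator is computationally efficient.

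## B Related Work

**Feedback.** Lacerda et al. (2008) recover linear non-Gaussian cyclic models up to an equivalence class. The closest nonlinear result is that of Mooij et al. (2011). It does not assume sublinear growth, but it is bivariate and generic, and it requires independent Gaussian errors. Theorem 3.1 covers every model in its class, in every dimension, with dependent non-Gaussian errors.

**Hidden confounding.** For acyclic models, Maeda and Shimizu (2021) identify relations between pairs without unobserved paths. Ashman et al. (2023) require confounded pairs to be nonadjacent. Pham et al. (2026) orient some confounded pairs using other variables, and Zou et al. (2026) use heteroscedasticity. The closest result is that of Li et al. (2024), from which we take the growth condition. For Lipschitz mechanisms, Theorem 3.1 removes both their acyclicity and their Gaussianity assumptions.

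**Feedback with confounding.** Forré and Mooij (2018) use conditional independences. Hyttinen et al. (2012) and Sethuraman and Fekri (2025) use interventions, and Matzkin (2008) uses observed exogenous variables. Our result identifies the equations from the law of the endogenous variables alone.

**Techniques.** Identification at infinity is an established idea in econometrics (Chamberlain, 1986), and Gnecco et al. (2021) use heavy tails for causal discovery in linear models. Eliminating terms of a functional equation by finite differences is classical (Kagan et al., 1973). The step specific to our proof is Lemma C.4, in which a maximal difference supplies the direction along which to examine the tail.

## C Definition and Lemmas

Regularity is preserved by invertible linear maps, directly from Definition 2.1. We write $\mathbf e_i$ for the coordinate vectors and $\asymp$ for equality up to positive constant factors.

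**Lemma C.1.** *The following are regular.*

- *(a) A $C^1$ potential $W$ that is positive off the origin and positively homogeneous of degree $\alpha>1$.*
- *(b) A potential with Lipschitz gradient and $V(u)\ge c|u|^2-C$, where $c>0$.*
- *(c) The vector $N+H$, where $N$ has density proportional to $\exp(-W)$ with $W$ as in (a), and $H$ is independent of $N$ with $\mathbb E\exp(b|H|^\alpha)<\infty$ for all $b>0$.*

*Proof.* In (a), $\lambda(u)\asymp|u|^{\alpha-1}$. The gradient is homogeneous of degree $\alpha-1$ and uniformly continuous on the ball of radius 2, which gives (R2). In (b), $\lambda(u)\ge c|u|/2$ for large $u$, and the gradient difference in (R2) is $o(|u|)$.

For (c), take $V(u)=-\log\mathbb E\exp(-W(u-H))$. Since $\exp(-W)$ has a bounded continuous gradient, $V$ is $C^1$ and

$$\nabla V(u)=\frac{\mathbb E[\nabla W(u-H)\exp(-W(u-H))]}{\mathbb E\exp(-W(u-H))}.$$

Fix $\eta\in(0,1)$ and put $r=|u|$. By Markov's inequality, the event $|H|>\eta r$ contributes $O(\exp(-br^\alpha))$ to the numerator and denominator, for every $b$. For large $r$, its complement contributes at least $\frac12\exp(-Cr^\alpha)$ to the denominator, where $C=\max_{|v|\le2}W(v)$. On the complement,

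$$|W(u-H)-W(u)|\le\omega(\eta)r^\alpha,\qquad|\nabla W(u-H)-\nabla W(u)|\le\omega(\eta)r^{\alpha-1},$$

where $\omega$ is a modulus of continuity for $W$ and $\nabla W$ on the ball of radius 2. Letting $r\to\infty$ and then $\eta\to0$ gives $V=W+o(r^\alpha)$ and $\nabla V=\nabla W+o(r^{\alpha-1})$. Regularity follows from (a). ∎

**Lemma C.2.** *Let $V$ and $\tilde V$ be regular. As $|u|\to\infty$:*

- *(a) $|\nabla V(u)|=O(\lambda(u))$.*
- *(b) If $u'-u=o(|u|)$, then $V(u')/V(u)\to1$ and $\lambda(u')/\lambda(u)\to1$.*
- *(c) If $\tilde V/V\to1$, then $\nabla\tilde V-\nabla V=o(\lambda)$.*

*Proof.* (a) Suppose $|\nabla V(u_n)|=K_n\lambda(u_n)$ with $|u_n|\to\infty$ and $K_n\to\infty$. Move from $u_n$ against the gradient by the distance $t_n=2|u_n|/K_n=o(|u_n|)$, reaching $u_n'$. The mean value theorem and (R2) give

$$V(u_n')=V(u_n)-t_n(K_n+o(1))\lambda(u_n)=(-1+o(1))V(u_n).$$

This is eventually negative, contradicting (R1).

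(b) By (a), $|\nabla\log V(u)|=O(1/|u|)$. Integrate along the segment from $u$ to $u'$.

(c) Put $D=\tilde V-V$. Take any $u_n$ with $|u_n|\to\infty$ and any unit vectors $v_n$. Define $\eta_n>0$ and $t_n$ by

$$\eta_n^2=\frac1n+\sup_{|u|\ge|u_n|/2}\frac{|D(u)|}{V(u)}\to0,\qquad t_n=\eta_n|u_n|.$$

By (b), $D(u_n+t_nv_n)-D(u_n)=O(\eta_n^2V(u_n))$. Some point $u_n'$ on this segment therefore satisfies $v_n\cdot\nabla D(u_n')=O(\eta_n\lambda(u_n))$. Applying (R2) to both potentials gives $v_n\cdot\nabla D(u_n)=o(\lambda(u_n))$. ∎

**Definition C.3.** A *shear along* a vector $g$ is a vector field $x\mapsto g\,\varphi(x)$, where the scalar function $\varphi$ satisfies $\varphi(x+tg)=\varphi(x)$ for all $x$ and $t$. Given vectors $g_1,\dots,g_m$, a set $S\subseteq[m]$ and real steps $t=(t_j)_{j\in S}$, let $\Delta_{S,t}$ be the product over $j\in S$ of the commuting difference operators

$$\delta\mapsto\delta(\cdot+t_jg_j)-\delta(\cdot).$$

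Every mechanism in Eq. (1) is a sum of shears along $\mathbf e_1,\dots,\mathbf e_d$.

**Lemma C.4.** *Let $g_1,\dots,g_m$ span $\mathbb R^d$, and let $\delta=\sum_jg_j\varphi_j$ be a nonconstant sum of shears along them. There are a nonempty set $S$, steps $t$, a point $x_0$ and a nonzero vector $w\in L:=\mathrm{span}\{g_j:j\notin S\}$ such that*

$$\Delta_{S,t}\delta(x_0+z)=w\qquad\text{for all }z\in L.$$

*Proof.* Since the $g_j$ span $\mathbb R^d$, some single difference of $\delta$ is not identically zero. Choose $S$ maximal under inclusion such that $\Delta_{S,t}\delta\not\equiv0$ for some $t$. Choose $x_0$ with $w=\Delta_{S,t}\delta(x_0)\ne0$.

The operator $\Delta_{S,t}$ annihilates $\varphi_j$ for every $j\in S$, so $w\in L$. By maximality, a further difference along any $g_j$ with $j\notin S$ vanishes, whatever its step. Hence $\Delta_{S,t}\delta$ is invariant under translations in $L$. ∎

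## D The Proof of Theorem 3.1

The proof has three steps. Put $\delta=f-\tilde f=\tilde T-T$. Up to and including Eq. (7), we use only (i), (ii), $\delta=o(|x|)$, and the fact that $\delta$ is a sum of shears along a spanning family.

**Step I: Comparing the potentials.** By the change of variables formula for bi-Lipschitz maps, $X$ has density

$$q(T(x))\,|\det DT(x)|=\tilde q(\tilde T(x))\,|\det D\tilde T(x)|\quad\text{almost everywhere}.$$

Both Jacobian factors are bounded above and away from zero. Taking logarithms and using Eq. (2) gives

$$|V(T(x))-\tilde V(\tilde T(x))|\le C. \tag{4}$$

By continuity, this holds for every $x$.

Let $u=T(x)$ with $|u|\to\infty$. Then $|u|\asymp|x|$ and $\tilde T(x)=u+o(|u|)$. Lemma C.2(b) and Eq. (4) show that $\tilde V(u)/V(u)\to1$. Lemma C.2(c) then gives

$$\nabla\tilde V(u)-\nabla V(u)=o(\lambda(u)). \tag{5}$$

**Step II: Comparing increments.** Fix $h\in\mathbb R^d$, let $|y|\to\infty$, and write $u=T(y)$. The segments from $T(y)$ to $T(y+h)$ and from $\tilde T(y)$ to $\tilde T(y+h)$ have bounded length. Both lie within $o(|u|)$ of $u$. By (R2), Lemma C.2(b) and Eq. (5), both $\nabla V$ and $\nabla\tilde V$ equal $\nabla V(u)+o(\lambda(u))$ on them. Thus

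$$V(T(y+h))-V(T(y))=\nabla V(u)\cdot\big(T(y+h)-T(y)\big)+o(\lambda(u)),$$

$$\tilde V(\tilde T(y+h))-\tilde V(\tilde T(y))=\nabla V(u)\cdot\big(\tilde T(y+h)-\tilde T(y)\big)+o(\lambda(u)).$$

By Eq. (4), the left sides differ by $O(1)$, which is $o(\lambda(u))$ by (R1). Subtracting gives

$$\nabla V(T(y))\cdot\big(\delta(y+h)-\delta(y)\big)=o\big(\lambda(T(y))\big). \tag{6}$$

**Step III: Choosing a direction.** Suppose $\delta$ is not constant, and take $S,t,x_0,w,L$ from Lemma C.4. Since $S$ is nonempty, $\Delta_{S,t}\delta(y)$ is a finite signed sum of increments $\delta(y+h)-\delta(y)$ with fixed vectors $h$. Apply Eq. (6) to each of them at $y=x_0+z$, with $z\in L$. Because $T(x_0+z)-T(z)$ is bounded, (R2) and Lemma C.2(b) yield

$$w\cdot\nabla V(T(z))=o\big(\lambda(T(z))\big)\qquad\text{as }|z|\to\infty\text{ in }L. \tag{7}$$

Since $w\in L$, we may take $z=sw$. By assumption (iii), $T(sw)=sw+o(s)$. Using (R2) and Lemma C.2(b) again,

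$$\frac{d}{ds}V(sw)=w\cdot\nabla V(sw)=o\!\left(\frac{V(sw)}{s}\right).$$

Integration gives $\log V(sw)=o(\log s)$. But (R1) gives $V(sw)\ge s$ for all large $s$, a contradiction. Hence $\tilde f=f+c$, and $\tilde T(X)=T(X)-c$. ∎

## E The Proof of Proposition 3.4

In each case we fix the law of $X$, vary $f$, and set $E=T(X)$.

- **Without (R1).** Let $X$ have density proportional to $\exp(-V)$ with $V(u)=\sqrt{1+|u|^2}$, which satisfies (R2). Let $f$ be any bounded contraction without self-loops. Then $V(T^{-1}(u))-V(u)$ is bounded, so $E$ satisfies Eq. (2) with the same $V$. Every graph arises in this way.
- **Without (R2).** Let $X$ be standard Gaussian, and let $f$ be any smooth bounded contraction without self-loops. Then $E$ has the potential $|T^{-1}(u)|^2/2$, which satisfies (R1).
- **Without (iii).** Let $X$ be standard Gaussian and $f(x)=Bx$, where $B$ has zero diagonal and $I-B$ is invertible. Then $E$ is Gaussian.
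- **With self-loops.** Let $X$ be standard Gaussian, and let $f$ be any smooth compactly supported contraction. The density of $E$ is within constant factors of the standard Gaussian density. ∎

## F The Proof of Theorem 3.5

(a) Suppose $\delta=f-\tilde f$ is sublinear and nonconstant. Apply Appendix D with $g_j=\mathbf e_j$. Eq. (7) holds with $L=\mathbb R^J$, where $J=[d]\setminus S$ is a proper subset. This contradicts Eq. (3).

(b) Here $\nabla V(T(z))=\Lambda(I-B)z+O(1)$ and $\lambda(T(z))\asymp|z|$ for large $z$. So Eq. (3) holds for all nonzero $w\in\mathbb R^J$ exactly when the $J\times J$ submatrix of $\Lambda(I-B)$ is invertible. Together with (a), this proves sufficiency.

For necessity, let $J$ be a proper subset, and let $w\in\mathbb R^J$ be nonzero with $w^\top\Lambda(I-B)z=0$ for all $z\in\mathbb R^J$. Put $S=[d]\setminus J$. Choose a nonzero smooth compactly supported function $\varphi$ on $\mathbb R^S$, and set

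$$\tilde f(x)=f(x)-w\,\varphi(x_S),\qquad\tilde E=\tilde T(X).$$

There are no self-loops, because $w$ vanishes on $S$. If the Lipschitz constant of $\varphi$ is small, then $\tilde T\circ T^{-1}$ is the identity plus a contraction, so (i) holds. Moreover,

$$V(\tilde T(x))-V(T(x))=\varphi(x_S)\,w^\top\Lambda T(x)+\varphi(x_S)^2V(w).$$

By the choice of $w$, the quantity $w^\top\Lambda T(x)$ is a linear function of $x_S$ plus a bounded function. The right side is therefore bounded. A change of variables gives $\tilde q\asymp\exp(-V)$, so (ii) holds. The models are equivalent, and $\tilde f-f$ is bounded and nonconstant. ∎

## G The Proofs of Corollaries 3.8 and 3.9

**Corollary 3.8.** The support of $Y$ is the range of both $A$ and $\tilde A$. Hence $A=\tilde AK$ with $K$ invertible, and $\tilde X$ has the law of $KX$. Put $F(x)=K^{-1}\tilde f(Kx)$. Then $F$ is sublinear, $\mathrm{id}-F$ is a bi-Lipschitz bijection, and $X-F(X)$ has the regular law of $K^{-1}\tilde E$.

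The field $f-F$ is a sum of shears along the $2d$ vectors $\mathbf e_i$ and $K^{-1}\mathbf e_i$. The proof in Appendix D therefore applies and shows that $f-F$ is constant. ∎

**Corollary 3.9.** Let $\mathfrak g$ be the set of matrices $P$ such that $PQ-QP\in\mathcal S$ for every $Q\in\mathcal S$. It is a Lie algebra containing all diagonal matrices. For $a\ne b$, the matrices $U_{ab}=\mathbf e_a\mathbf e_b^\top$ are simultaneous eigenvectors of commutation with diagonal matrices, with distinct nonzero weights. Thus $\mathfrak g$ is spanned by the diagonal matrices and those $U_{ab}$ that it contains. Since

$$U_{ab}U_{ij}-U_{ij}U_{ab}=\mathbf 1_{b=i}\,U_{aj}-\mathbf 1_{j=a}\,U_{ib},$$

we have $U_{ab}\in\mathfrak g$ exactly when $\mathrm{pa}(b)\subseteq\mathrm{pa}(a)$ and $\mathrm{ch}(a)\subseteq\mathrm{ch}(b)$.

Assume (b), so that $\mathfrak g$ consists of the diagonal matrices. Corollary 3.8 and the spanning assumption give $K\mathcal SK^{-1}\subseteq\tilde{\mathcal S}$. The bound on the number of edges forces equality. Let $P$ be diagonal with distinct entries. Commutation with $P$ preserves $\tilde{\mathcal S}$, so $K^{-1}PK$ lies in $\mathfrak g$ and is diagonal. The columns of $K$ are then eigenvectors of $P$, which proves (a).

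If (b) fails for a pair $(a,b)$, take $K=I+U_{ab}=\exp(U_{ab})$. Conjugation by $K$ preserves $\mathcal S$. The mechanism $Kf(K^{-1}\cdot)$ thus has no self-loops and no new edges. With errors $KE$ and mixing matrix $AK^{-1}$, it satisfies (i)–(iii) and generates the same observations. So (a) fails. ∎

## H The Proof of Theorem 4.1

Constants below depend only on $d,M,\rho$, and $R$ is sufficiently large.

**Step I: From samples to potentials.** For every model in $\mathcal M_k$, the function $V\circ T$ is $CR$-Lipschitz and at most $CR^2$ on $\{|x|\le2R\}$. Each selected cube $Q$ therefore satisfies

$$P(X\in Q)\asymp R^{-d}\exp(-V(T(x)))\qquad\text{for every }x\in Q.$$

If $a$ is small enough, all these probabilities are at least $n^{-1/4}$ for large $n$. There are at most $CR^{2d}$ cubes. By Hoeffding's inequality, all empirical frequencies are within $n^{-1/3}$ of the truth, except with probability at most $CR^{2d}\exp(-2n^{1/3})$. The loss is at most $2M$, so this exceptional event is negligible.

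Otherwise the estimator selects a model, which we mark with tildes. Its cube probabilities are within a factor of 2 of the true ones. Hence

$$|V(T(x))-\tilde V(\tilde T(x))|\le C\qquad\text{for }|x|\le R. \tag{8}$$

**Step II: From potentials to mechanisms.** Put $D=\tilde V-V$ and $\delta=f-\tilde f$. The mechanisms are bounded and the gradients grow at most linearly, so Eq. (8) gives $|D|\le CR$ on $\{|x|\le R\}$. Since $\nabla D$ is $2M$-Lipschitz, a Taylor step of length $\sqrt R$ gives $|\nabla D|\le C\sqrt R$ on $\{|x|\le R/2\}$.

Subtract the instances of Eq. (8) at $y+h$ and at $y$, and expand both potentials around $y$. This yields

$$\big|\nabla V(y)\cdot(\delta(y+h)-\delta(y))\big|\le C\sqrt R\qquad\text{for }|y|\le R/2,\ |h|\le\rho. \tag{9}$$

For $m=1,\dots,k+1$, define the scales

$$r_m=\tfrac14R^{1/2+(m-1)/(2k)}.$$

Using coordinate differences, let $a_m$ be the supremum of $|\Delta_{S,t}\delta(x)|$ over $|S|=m$, $|x|\le r_m$, and steps with $\max_j|t_j|\le r_m$ and $\min_j|t_j|\le\rho$. Each component of $\delta$ is a sum of functions of at most $k$ coordinates, so $a_{k+1}=0$. We claim that

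$$a_m\le CR^{-1/(2k)}+Ca_{m+1},\qquad m=1,\dots,k. \tag{10}$$

Take $S,t,x$ as in the definition of $a_m$, with $w=\Delta_{S,t}\delta(x)\ne0$. There are no self-loops, so $v=w/|w|$ vanishes on $S$. Put $\ell=r_{m+1}/2$ and consider $y=x+sv$ for $0\le s\le\ell$.

The vector $\Delta_{S,t}\delta(y)$ is a signed sum of $2^{m-1}$ increments with step at most $\rho$. Their base points lie within $dr_m$ of $y$ and have norm at most $R/2$. Eq. (9), the Lipschitz bound on $\nabla V$ and the boundedness of $\delta$ give

$$|\nabla V(y)\cdot\Delta_{S,t}\delta(y)|\le C(\sqrt R+r_m)\le Cr_m.$$

Move from $x$ to $y$ one coordinate at a time. Only coordinates outside $S$ change, and all intermediate points have norm at most $r_{m+1}$. Hence $|\Delta_{S,t}\delta(y)-w|\le d\,a_{m+1}$. Since $|\nabla V(y)|\le Cr_{m+1}$, we obtain

$$|w|\,|v\cdot\nabla V(y)|\le Cr_m+Cr_{m+1}a_{m+1}.$$

On the other hand, $r_m/\ell\to0$, so

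$$V(x+\ell v)-V(x)\ge(\ell-r_m)^2/M-Cr_m^2\ge c\ell^2.$$

Some $s\in[0,\ell]$ therefore has $v\cdot\nabla V(y)\ge c\ell$. Since $r_m/r_{m+1}=R^{-1/(2k)}$, this proves Eq. (10).

Descending induction gives $a_1\le CR^{-1/(2k)}$. Since $\delta(0)=0$, we have $\|\delta\|_\rho\le d\,a_1$, which proves the upper bound.

**Step III: The lower bound.** Now set $R=4\sqrt{\log n}$. The first model has $f=0$ and standard Gaussian errors.

For the second, let $f_2(x)=\varphi(x_1)=b\sin(x_1/\sqrt R)$ with $0<b\le1$, and let all other mechanisms vanish. Fix a smooth function $\chi$ that equals 1 on the unit ball and 0 outside the ball of radius 2. Give the errors the density proportional to $\exp(-V_1)$, where

$$V_1(u)=\tfrac12|u|^2+\chi(u/R)\,\psi(u),\qquad\psi(u)=u_2\varphi(u_1)+\tfrac12\varphi(u_1)^2.$$

On $\{|u|\le2R\}$ we have $|\psi|\le CbR$, $|\nabla\psi|\le Cb\sqrt R$ and $\|\nabla^2\psi\|\le Cb$. For a small constant $b$, it follows that $\frac12I\preceq\nabla^2V_1\preceq\frac32I$ everywhere. Also $V_1(0)=0$ and $\nabla V_1(0)=0$. The normalizing constant thus lies between $(4\pi/3)^{d/2}$ and $(4\pi)^{d/2}$. Both models belong to $\mathcal M_1\subseteq\mathcal M_k$, are acyclic, and have strongly log-concave errors.

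In the second model, $T$ has unit Jacobian and $V_1(T(x))=|x|^2/2$ for $|x|\le R-1$. The two unnormalized densities of $X$ therefore agree on that ball. Each has mass at most $C\exp(-R^2/8)=Cn^{-2}$ outside it. The total variation distance between the laws of the two $n$-samples is consequently at most $C/n$.

The mechanisms are at distance at least $\varphi(1)\ge b/(2\sqrt R)$ in $\|\cdot\|_\rho$. By Le Cam's two-point argument, the two risks of any estimator sum to at least $(1-C/n)\,b/(2\sqrt R)$. This is at least $c(\log n)^{-1/4}$ for large $n$. ∎
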